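# Multi-parameter regularization beyond saturation – convergence rates and the number of constraints

Claude

*Autonomous unpublished manuscript*

**Abstract**

We minimize a convex differentiable penalty under several bounds on the residual of a nonlinear ill-posed problem. Hein proved the rate $\mathcal O(\delta)$ in the Bregman distance for this method. We sharpen his estimate and show that further constraints, built from the same data and noise levels, give faster rates. Under a source condition, a bound on the nonlinearity and mild regularity of the operator and the data space, two constraints give $o(\delta)$. If the penalty and the source element are smooth enough, $\mathcal O(\log(1/\delta))$ constraints give optimal rates of every higher order, without knowledge of the smoothness of the source element. We prove this in reflexive Banach spaces when smooth perturbations of the data are attainable, and in Hilbert spaces for a Lipschitz continuous derivative and a strongly convex penalty. For linear Hilbert space problems with a quadratic penalty and singular values without large gaps, we show that logarithmically many data-independent Hilbert norm constraints are also necessary for this adaptivity.

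MSC2020 classification scheme numbers: 47J06, 47A52, 65J20, 65J22

Keywords: nonlinear ill-posed problem, multi-parameter regularization, residual method, Bregman distance, convergence rates, saturation

## 1 Introduction

Let $\mathcal X,\mathcal Y_1,\dots,\mathcal Y_l$ be real reflexive Banach spaces and $F_j:\mathcal D\subseteq\mathcal X\to\mathcal Y_j$ (nonlinear) operators. We look for a solution $x^\dagger$ of
$$F_j(x)=y_j,\qquad 1\le j\le l,\tag{1}$$
given data with
$$\|y_j-y_j^\delta\|\le\delta_j,\qquad \delta_j>0.\tag{2}$$
We put $\delta:=(\sum_j\delta_j^2)^{1/2}$. For a convex penalty $J$, the multi-parameter residual method [10, 11] computes a solution $x^\delta$ of
$$J(x)\to\min\quad\text{subject to}\quad x\in\mathcal D,\quad\|F_j(x)-y_j^\delta\|\le\delta_j,\quad1\le j\le l.\tag{3}$$
Each constraint corresponds to one regularization parameter. Following [2], the error is measured by the Bregman distance
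$$D(x,x^\dagger):=J(x)-J(x^\dagger)-\langle\xi,x-x^\dagger\rangle,\qquad\xi:=J'(x^\dagger).$$
Hein [10, Theorem 3.1] assumed a variational inequality of the kind introduced in [12],
$$|\langle\xi,x-x^\dagger\rangle|\le\gamma D(x,x^\dagger)+\sum_{j=1}^l\beta_j\|F_j(x)-y_j\|,\qquad0\le\gamma<1,\tag{4}$$
and obtained
$$D(x^\delta,x^\dagger)\le\frac2{1-\gamma}\sum_{j=1}^l\beta_j\delta_j\le\frac2{1-\gamma}\|\underline\beta\|_2\,\delta.\tag{5}$$

Later work treats more general variational inequalities [7], several discrepancy terms of different type [14] and primal-dual solvers [15]. For smooth penalties its benchmark rate is still $\mathcal O(\delta)$. There is a reason for this: for $l=1$, a quadratic penalty and a compact linear operator of infinite rank in Hilbert spaces, (3) saturates at this rate [4, Section 4.3].

Other methods can be faster. Enhanced rates for Tikhonov regularization in Banach spaces are proved in [6, 16, 17]; their range ends at $\delta^{4/3}$ in the Hilbert space case. Sprung and Hohage [18] reach the next order, which corresponds to $\delta^{3/2}$, by Bregman iteration for linear operators. Rates of arbitrary order are known for quadratic penalties in Hilbert spaces [4, 18], also for nonlinear equations [1], and for particular Besov penalties [13].

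In this paper we pass the barrier $\mathcal O(\delta)$ with problems of the form (3). We keep the penalty, the data and the information (2), and change only the constraints. The results are as follows.

- Theorem 3.1 contains (5). It shows that data components which can be matched exactly near $x^\dagger$ drop out of the sum in (5), at the price of the Bregman distance needed to match them.
- Theorem 3.2 gives $o(\delta)$ with two constraints. It uses the source and nonlinearity condition (B1) and the regularity condition (B2) below, but no additional smoothness of $x^\dagger$.
- Theorem 3.3 gives rates of every order in Banach spaces, with a separate exponent for each noise level. Besides (B1), it needs a penalty that is smooth of power type, a smooth source element, and attainability of smooth data.
- Theorem 4.1 removes the attainability condition in Hilbert spaces, for a Lipschitz continuous derivative and a smooth, strongly convex penalty.
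- Proposition 5.1 shows that the exponents are optimal. Theorem 5.1 shows, for linear Hilbert space problems and data-independent Hilbert norm constraints, that the logarithmic number of constraints cannot be reduced.

Several ingredients have predecessors. Multiscale constraints on the residual are used in statistics [5, 8]; for diagonal problems they amount to soft thresholding [5, Section 4.1]. One Tikhonov parameter per scale was proposed for linear equations in [3]. Comparing the minimizer with a perturbation of $x^\dagger$ is the basic device of [16, 17, 18], and reusing the dual variable of a Tikhonov step is the idea of Bregman iteration. To our knowledge the rates below are new for nonlinear operators with general smooth convex penalties, and so is the lower bound on the number of constraints.

Section 2 collects the assumptions. Section 3 contains the rates in Banach spaces and Section 4 those in Hilbert spaces. Section 5 deals with optimality, and Section 6 gives an example from mathematical finance. A perturbation lemma is proved in the appendix.

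## 2 Assumptions and existence results

We equip $\mathcal Y:=\mathcal Y_1\times\dots\times\mathcal Y_l$ with the norm $(\sum_j\|v_j\|^2)^{1/2}$ and collect the components in $F$, $y$ and $y^\delta$. Thus $\|y-y^\delta\|\le\delta$. The following conditions hold throughout.

(A1) The element $x^\dagger\in\mathcal D$ solves (1).

(A2) The operator $F$ is continuous and weakly sequentially closed.

(A3) The functional $J:\mathcal X\to[0,\infty)$ is convex and Fréchet-differentiable.

(A4) The sets $\{x\in\mathcal D:J(x)+\|F(x)\|\le C\}$ are bounded for all $C\ge0$.

Our methods have the form
$$J(x)\to\min\quad\text{subject to}\quad x\in\mathcal D,\quad\|B_i(F(x)-y^\delta)\|\le d_i,\quad1\le i\le m,\tag{6}$$
with bounded linear operators $B_i$ on $\mathcal Y$. This is (3) for the operators $B_iF$, the data $B_iy^\delta$ and the noise levels $d_i$. By a solution we always mean a global minimizer.

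**Lemma 2.1** *Let the set $\{v\in\mathcal Y:\|B_iv\|\le d_i,\ 1\le i\le m\}$ be bounded and contain $y-y^\delta$. Then (6) has a solution, and every solution satisfies $J(x^\delta)\le J(x^\dagger)$. The functional $\|F(x)-y^\delta\|^2+\alpha J(x)$ has a minimizer for each $\alpha>0$.*

Proof. The element $x^\dagger$ is feasible. Along a minimizing sequence $J(x_n)$ and $F(x_n)$ are bounded, hence so is $x_n$ by (A4). By reflexivity and (A2), a subsequence satisfies $x_n\rightharpoonup x\in\mathcal D$ and $F(x_n)\rightharpoonup F(x)$. Both assertions now follow from the weak lower semi-continuity of continuous convex functionals. ■

We fix $\varepsilon_0>0$, which may be small, and introduce the bounded set
$$\mathcal L:=\{x\in\mathcal D:\ J(x)\le J(x^\dagger)+\varepsilon_0,\ \|F(x)-y\|\le\varepsilon_0\}.$$
It contains all points of $\mathcal D$ close to $x^\dagger$. Our source and nonlinearity condition is the following.

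(B1) There exist $\omega=(\omega_1,\dots,\omega_l)\in\mathcal Y^*$, $0\le\gamma<1$ and $c_0\ge0$ such that
$$|\langle\xi,x-x^\dagger\rangle-\langle\omega,F(x)-y\rangle|\le\gamma D(x,x^\dagger)+c_0\|F(x)-y\|^2,\qquad x\in\mathcal L.\tag{7}$$

This is stronger than (4) on $\mathcal L$. However, it follows from the hypotheses under which (4) is verified in [10, Lemma 3.1]; these form case (a) below.

**Lemma 2.2** *Let $\xi=G^*\omega$ with $G\in L(\mathcal X,\mathcal Y)$, and put $r(x):=F(x)-y-G(x-x^\dagger)$. Then (B1) holds if one of the following is true on $\mathcal L$:*

*(a) $\|r_j(x)\|\le C_jD(x,x^\dagger)$ for all $j$, with $\sum_jC_j\|\omega_j\|<1$;*

*(b) $\|r(x)\|\le C\,D(x,x^\dagger)^{1/2}\|F(x)-y\|$.*

Proof. The left-hand side of (7) equals $|\langle\omega,r(x)\rangle|$. In case (a) take $\gamma=\sum_jC_j\|\omega_j\|$ and $c_0=0$. In case (b) Young's inequality gives (7) with $\gamma=\frac12$ and $c_0=\frac12C^2\|\omega\|^2$. ■

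From now on $C$ denotes constants that do not depend on the noise levels or on $y^\delta$.

## 3 Convergence rates

We begin with an estimate for problem (3) itself. Its feasible set is denoted by $\mathcal M_\delta$.

**Theorem 3.1** *Let $x^\delta$ solve (3) and belong to a set $\mathcal U\subseteq\mathcal D$. Let $I\subseteq\{1,\dots,l\}$, and for $j\notin I$ let $\zeta_j\ge0$ satisfy $\|y_j-y_j^\delta\|+\zeta_j\le\delta_j$. Assume the following.*

*(i) There are a real function $\Psi$ and numbers $0\le\gamma<1$, $\beta_j\ge0$, $\eta\ge0$ such that, for $x\in\mathcal M_\delta\cap\mathcal U$,*
$$\Big|\langle\xi,x-x^\dagger\rangle-\Psi\big((F_j(x)-y_j)_{j\in I}\big)\Big|\le\gamma D(x,x^\dagger)+\sum_{j\notin I}\beta_j\|F_j(x)-y_j\|+\eta.\tag{8}$$

*(ii) There is $\Gamma\ge0$ such that for all $v_j\in\mathcal Y_j$, $j\in I$, with $\|v_j\|\le2\delta_j$, some $z\in\mathcal U$ satisfies*
$$F_j(z)=y_j+v_j\ \ (j\in I),\qquad\|F_j(z)-y_j\|\le\zeta_j\ \ (j\notin I),\qquad D(z,x^\dagger)\le\Gamma.$$

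*Then*
$$(1-\gamma)D(x^\delta,x^\dagger)\le(1+\gamma)\Gamma+\sum_{j\notin I}\beta_j(2\delta_j+\zeta_j)+2\eta.\tag{9}$$

Proof. We have $\|F_j(x^\delta)-y_j\|\le2\delta_j$ for all $j$. Choose $z$ by (ii) for $v_j:=F_j(x^\delta)-y_j$. For $j\in I$ we have $F_j(z)=F_j(x^\delta)$. For $j\notin I$ we have $\|F_j(z)-y_j^\delta\|\le\zeta_j+\|y_j-y_j^\delta\|\le\delta_j$. Hence $z\in\mathcal M_\delta$ and $J(x^\delta)\le J(z)$, that is,
$$D(x^\delta,x^\dagger)\le D(z,x^\dagger)+\langle\xi,z-x^\dagger\rangle-\langle\xi,x^\delta-x^\dagger\rangle.$$
Apply (8) to $z$ and to $x^\delta$. The two values of $\Psi$ coincide and cancel, so
$$D(x^\delta,x^\dagger)\le(1+\gamma)D(z,x^\dagger)+\gamma D(x^\delta,x^\dagger)+\sum_{j\notin I}\beta_j(2\delta_j+\zeta_j)+2\eta.\qquad■$$

For $I=\emptyset$, $\Psi=0$, $z=x^\dagger$ and $\zeta_j=\Gamma=\eta=0$ we recover (5). A nonempty set $I$ is useful because $D(z,x^\dagger)=o(\|z-x^\dagger\|)$. Components that can be matched by a perturbation of size $\mathcal O(\delta)$ therefore cost only $o(\delta)$. We now design constraints for which the set $I$ carries almost all of the source element $\omega$.

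A single scalar constraint already improves the order.

**Algorithm 1**

1. Set $\alpha:=\sqrt\delta$ and find a minimizer $x_\alpha$ of $\|F(x)-y^\delta\|^2+\alpha J(x)$.
2. Choose $w\in\mathcal Y^*$ with $\|w\|=1$ and $\langle w,y^\delta-F(x_\alpha)\rangle=\|y^\delta-F(x_\alpha)\|$.
3. Find a solution $x^\delta$ of
$$J(x)\to\min\quad\text{subject to}\quad x\in\mathcal D,\quad|\langle w,F(x)-y^\delta\rangle|\le\delta,\quad\|F(x)-y^\delta\|\le4\delta.\tag{10}$$

Under (4) alone this method keeps the rate $\mathcal O(\delta)$, since $x^\dagger$ is feasible in (10). For the improvement we need one more condition.

(B2) The set $\mathcal H$ of all $h$ with $x^\dagger+th\in\mathcal D$ for small $|t|$ is dense in $\mathcal X$. There is $G\in L(\mathcal X,\mathcal Y)$ with $t^{-1}(F(x^\dagger+th)-y)\to Gh$ as $t\to0$ for $h\in\mathcal H$. The space $\mathcal Y^*$ is locally uniformly convex: for unit vectors, $\|w_n+w_0\|\to2$ implies $w_n\to w_0$.

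The last requirement holds if the $\mathcal Y_j$ are Hilbert spaces or $L^p$-spaces with $1<p<\infty$. Inserting $x^\dagger+th$ in (7), dividing by $|t|$ and letting $t\to0$ shows that (B1) and (B2) imply $G^*\omega=\xi$.

**Theorem 3.2** *Assume (B1) and (B2), and let $\omega$ have minimal norm among the solutions of $G^*\omega=\xi$. Then Algorithm 1 yields*
$$D(x^\delta,x^\dagger)=o(\delta)\qquad\text{as }\delta\to0,$$
*uniformly in the data satisfying (2).*

Proof. It suffices to consider an arbitrary sequence of noise levels tending to zero, with arbitrary admissible data. Feasible points of (10) satisfy $\|F(x)-y\|\le5\delta$, so $x^\delta\in\mathcal L$ for small $\delta$. If $\omega=0$, then $J(x^\delta)\le J(x^\dagger)$ and (7) give $(1-\gamma)D(x^\delta,x^\dagger)\le25c_0\delta^2$.

Let $\omega\ne0$ and $\omega_0:=\omega/\|\omega\|$. A norm-preserving extension of the restriction of $\omega$ to the range of $G$ also solves $G^*\omega=\xi$. By minimality and density,
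$$\sup\{\langle\omega,Gh\rangle:\ h\in\mathcal H,\ \|Gh\|<1\}=\|\omega\|.\tag{11}$$

We first show $w\to\omega_0$. Comparison with $x^\dagger$ gives
$$J(x_\alpha)\le J(x^\dagger)+\delta^2/\alpha,\qquad\|F(x_\alpha)-y^\delta\|^2\le\delta^2+\alpha J(x^\dagger).$$
Hence $x_\alpha\in\mathcal L$ for small $\delta$. Put $v:=(y^\delta-F(x_\alpha))/\alpha$. Since $\|y^\delta-y\|\le\alpha^2$, inequality (7) implies
$$\frac{J(x_\alpha)-J(x^\dagger)}\alpha\ge-\langle\omega,v\rangle-\alpha\|\omega\|-c_0\alpha(\|v\|+\alpha)^2.$$
For fixed $h\in\mathcal H$, comparison with $x^\dagger-\alpha h$ and division by $\alpha^2$ give
$$\|v\|^2+\frac{J(x_\alpha)-J(x^\dagger)}\alpha\le\|Gh\|^2-\langle\omega,Gh\rangle+o(1).$$
For $h=0$ these two inequalities show that $v$ stays bounded. By (11) they then yield
$$\limsup\big(\|v\|^2-\langle\omega,v\rangle\big)\le\inf_{h\in\mathcal H}\big(\|Gh\|^2-\langle\omega,Gh\rangle\big)=-\tfrac14\|\omega\|^2.$$
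Now
$$\|v\|^2-\langle\omega,v\rangle+\tfrac14\|\omega\|^2=\big(\|v\|-\tfrac12\|\omega\|\big)^2+\big(\|\omega\|\|v\|-\langle\omega,v\rangle\big),$$
and both terms on the right are nonnegative. So both tend to zero, and $\langle\omega_0,v/\|v\|\rangle\to1$. As $\langle w,v/\|v\|\rangle=1$, we obtain $\|w+\omega_0\|\to2$. Thus $w\to\omega_0$ by (B2).

We apply Theorem 3.1 to the two constraints in (10), with $\mathcal U=\mathcal L$, $I=\{1\}$ and $\zeta_2=3\delta$. By (7), condition (i) holds with
$$\Psi(t)=\|\omega\|t,\qquad\beta_2=\|\omega\|\,\|\omega_0-w\|,\qquad\eta=25c_0\delta^2.$$
For (ii), use (11) to fix $h\in\mathcal H$ with $\|Gh\|<1$ and $\langle\omega_0,Gh\rangle>\frac23$. For small $\delta$ and $|t|\le3\delta$, the points $z_t:=x^\dagger+th$ lie in $\mathcal L$ and satisfy $\|F(z_t)-y\|\le3\delta$. Moreover,
$$\pm\langle w,F(z_{\pm3\delta})-y\rangle\ge2\delta.$$
By continuity, $\langle w,F(z_t)-y\rangle$ takes every value in $[-2\delta,2\delta]$. So (ii) holds with $\Gamma=\max_{|t|\le3\delta}D(z_t,x^\dagger)=o(\delta)$. Finally (9) gives
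$$(1-\gamma)D(x^\delta,x^\dagger)\le(1+\gamma)\Gamma+11\beta_2\delta+50c_0\delta^2=o(\delta).\qquad■$$

The minimality of $\omega$ is automatic if $G$ has dense range. It can also be arranged in case (b) of Lemma 2.2, and in case (a) if $(\sum_jC_j^2)^{1/2}\|\omega\|<1$, in particular if $l=1$. Indeed, these conditions persist when $\omega$ is replaced by a solution of minimal norm.

To obtain higher orders we split each residual into scales. For each $j$ let $P_{j,k}$, $k\ge0$, be uniformly bounded projections in $\mathcal Y_j$ with $P_{j,0}=0$ and $P_{j,k}P_{j,i}=P_{j,\min(i,k)}$. Given integers $N_j\ge1$, put
$$Q_{j,k}:=P_{j,k}-P_{j,k-1}\quad(1\le k\le N_j),\qquad Q_{j,N_j+1}:=\mathrm{Id}-P_{j,N_j}.$$
Fix a bound $\tau$ for the norms of all these projections that does not depend on the $N_j$. We solve
$$J(x)\to\min\quad\text{subject to}\quad x\in\mathcal D,\quad\|Q_{j,k}(F_j(x)-y_j^\delta)\|\le\tau\delta_j\quad\text{for all }j,k.\tag{12}$$
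Since $\sum_kQ_{j,k}=\mathrm{Id}$, Lemma 2.1 applies. We assume the following.

(B3) There are Banach spaces $\mathcal Z_j\subseteq\mathcal Y_j$ containing the ranges $\mathcal R(P_{j,k})$, and numbers $a_j>0$, such that $\|v\|_{\mathcal Z_j}\le C2^{a_jk}\|v\|$ for $v\in\mathcal R(P_{j,k})$. For all $v_j\in\mathcal Z_j$ of sufficiently small $\mathcal Z_j$-norm there is $z\in\mathcal D$ with
$$F_j(z)=y_j+v_j\quad(1\le j\le l),\qquad\|z-x^\dagger\|\le C\sum_j\|v_j\|_{\mathcal Z_j}.$$

(B4) For some $1<q\le2$ we have $D(x,x^\dagger)\le C\|x-x^\dagger\|^q$ near $x^\dagger$.

The first part of (B3) is a Bernstein inequality. By Graves' theorem [9], the second part holds if $F-y$ maps a neighbourhood of $x^\dagger$ in $\mathcal X$ into $\prod_j\mathcal Z_j$, is continuously differentiable there, and has a surjective derivative at $x^\dagger$. Condition (B3) excludes repeated measurements of the same quantity. These are allowed in Theorems 3.2 and 4.1.

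**Theorem 3.3** *Assume (B1), (B3) and (B4). For some $s_j\ge0$ let*
$$\|\omega_j-P_{j,k}^*\omega_j\|\le C2^{-s_jk},\qquad k\ge0,\quad1\le j\le l.\tag{13}$$
*Choose $N_j:=\lceil\frac{q-1}{qa_j}\log_2(1/\delta_j)\rceil$. Then, for small $\delta$, every solution of (12) satisfies*
$$D(x^\delta,x^\dagger)\le C\sum_{j=1}^l\delta_j^{\theta_j},\qquad\theta_j:=\frac{q(a_j+s_j)}{qa_j+s_j}=1+\frac{(q-1)s_j}{qa_j+s_j}.\tag{14}$$

Proof. Put $n_j:=\lceil\frac{q-1}{qa_j+s_j}\log_2(1/\delta_j)\rceil$. Then $1\le n_j\le N_j$ and
$$(2^{a_jn_j}\delta_j)^q\le2^{qa_j}\delta_j^{\theta_j},\qquad2^{-s_jn_j}\delta_j\le\delta_j^{\theta_j}.$$
We apply Theorem 3.1 to the operators $Q_{j,k}F_j$, with data spaces $\mathcal R(Q_{j,k})$ and noise levels $\tau\delta_j$. We take $\mathcal U=\mathcal L$, $I=\{(j,k):k\le n_j\}$ and $\zeta_{j,k}=0$. Feasible points satisfy
$$\|F_j(x)-y_j\|\le2\tau(N_j+1)\delta_j,$$
so $x^\delta\in\mathcal L$ for small $\delta$.

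For $u\in\mathcal Y_j$ we have $\langle\omega_j,u\rangle=\sum_k\langle Q_{j,k}^*\omega_j,Q_{j,k}u\rangle$. We put the terms with $k\le n_j$ into $\Psi$. Then (7) gives (i) with
$$\beta_{j,k}=\|Q_{j,k}^*\omega_j\|\le C2^{-s_jk},\qquad\eta=4c_0\tau^2\sum_j(N_j+1)^2\delta_j^2.$$
Since $\theta_j<2$, we have $\eta\le C\sum_j\delta_j^{\theta_j}$. Furthermore,
$$\sum_{k=n_j+1}^{N_j+1}\beta_{j,k}\le C2^{-s_jn_j}.$$
For $s_j>0$ this is a geometric sum. For $s_j=0$ it has only one term, because then $n_j=N_j$.

For (ii), let $v_{j,k}\in\mathcal R(Q_{j,k})$ with $\|v_{j,k}\|\le2\tau\delta_j$ be given for $k\le n_j$, and put $v_j:=\sum_{k\le n_j}v_{j,k}$. By (B3),
$$\|v_j\|_{\mathcal Z_j}\le C\sum_{k\le n_j}2^{a_jk}\delta_j\le C2^{a_jn_j}\delta_j\le C\delta_j^{\theta_j/q}.$$
For small $\delta$, (B3) therefore provides $z$ with $F_j(z)=y_j+v_j$ for all $j$, and $z\in\mathcal L$. The element $Q_{j,k}(F_j(z)-y_j)$ equals $v_{j,k}$ for $k\le n_j$ and vanishes for $k>n_j$. By (B4), condition (ii) holds with $\Gamma=C\sum_j\delta_j^{\theta_j}$. Inserting these bounds in (9) proves (14). ■

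For $s_j=0$ condition (13) is always satisfied, and (14) has the order of (5). For $s_j>0$ we have $\theta_j>1$, and $\theta_j\to q$ as $s_j\to\infty$. The method does not use the $s_j$. It needs no relation between the noise levels, no strict convexity of $J$ and no smoothness of the norms in $\mathcal Y_j$. If all $s_j$ are positive, the same proof works for $N_j=\lceil\log_2(1/\delta_j)\rceil^2$, so that $a_j$ and $q$ need not be known either.

## 4 Multi-parameter regularization in Hilbert spaces

Now let $\mathcal X$ and the $\mathcal Y_j$ be Hilbert spaces. Here the projections can be taken from the operator itself, which makes (B3) unnecessary. We assume instead:

(B5) The operator $F$ is Fréchet-differentiable on a ball in $\mathcal D$ centred at $x^\dagger$. On this ball $\|F'(x)-G\|\le L\|x-x^\dagger\|$, where $G:=F'(x^\dagger)$. There are $c_1,c_2>0$ with
$$c_1\|x-x^\dagger\|^2\le D(x,x^\dagger)\le c_2\|x-x^\dagger\|^2,\qquad x\in\mathcal L.$$

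Since $G$ is unknown, we use the derivative at the current approximation.

**Algorithm 2**

1. Set $N:=\lceil\log_2(1/\delta)\rceil$, $M:=\lceil\log_2N\rceil$ and $i:=0$. Find a solution $x_0$ of (3).
2. Put $G_i:=F'(x_i)$. For $k\ge1$ let $P_k$ be the spectral projection of $(G_iG_i^*)^{1/2}$ for $(2^{-k},\infty)$. Put $P_0:=0$, $Q_k:=P_k-P_{k-1}$ for $k\le N$, and $Q_{N+1}:=\mathrm{Id}-P_N$.
3. Find a solution $x_{i+1}$ of
$$J(x)\to\min\quad\text{subject to}\quad x\in\mathcal D,\quad\|Q_k(F(x)-y^\delta)\|\le2\delta,\quad1\le k\le N+1.\tag{15}$$
4. If $i+1\ge M$, stop with $x^\delta:=x_{i+1}$. Otherwise increase $i$ by one and go to step 2.

**Theorem 4.1** *Assume (B1) and (B5), with $\omega\in\mathcal R((GG^*)^{\mu-1/2})$ for some $\mu>\frac12$. Then, for small $\delta$, Algorithm 2 is well defined and*
$$D(x^\delta,x^\dagger)\le C\delta^{\frac{4\mu}{2\mu+1}},\qquad\|x^\delta-x^\dagger\|\le C\delta^{\frac{2\mu}{2\mu+1}}.\tag{16}$$

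If $\omega$ is the source element of minimal norm, the range condition is equivalent to $J'(x^\dagger)\in\mathcal R((G^*G)^\mu)$.

Proof. Put $\nu:=2\mu-1$, $\Theta:=\delta^{(2+2\nu)/(2+\nu)}$ and $n:=\lceil\log_2(1/\delta)/(2+\nu)\rceil$. Then $1\le n\le N$ and
$$2^n\le2\delta^{-1/(2+\nu)},\qquad(2^n\delta)^2\le4\Theta,\qquad2^{-n\nu}\delta\le\Theta.$$
Write $D_i:=D(x_i,x^\dagger)$. By (7) and $J(x_0)\le J(x^\dagger)$, we have $x_0\in\mathcal L$ and $D_0\le K\delta$ for some constant $K>0$. Suppose that $x_i\in\mathcal L$ and $D_i\le K\delta$. All constants and smallness requirements on $\delta$ below are independent of $i$. By (B5), the point $x_i$ lies in the ball of differentiability and
$$e:=\|G_i-G\|\le C\sqrt{D_i}\le C\sqrt\delta.$$

We apply Theorem 3.1 to the operators $Q_kF$, with data spaces $\mathcal R(Q_k)$ and noise levels $2\delta$. We take $\mathcal U=\mathcal L$, $I=\{1,\dots,n\}$ and $\zeta_k=\delta$. Feasible points satisfy $\|F(x)-y\|^2\le9(N+1)\delta^2$, so $x_{i+1}\in\mathcal L$. As in the proof of Theorem 3.3, condition (i) holds with $\beta_k=\|Q_k\omega\|$ and $\eta=9c_0(N+1)\delta^2\le C\Theta$.

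To verify (ii), let $v=\sum_{k\le n}v_k$ with $v_k\in\mathcal R(Q_k)$ and $\|v_k\|\le4\delta$. The operator $S:=G_i^*(G_iG_i^*)^{-1}P_n$ satisfies
$$G_iS=P_n,\qquad\|S\|\le2^n,\qquad\|Sv_k\|\le2^k\|v_k\|.$$
Thus $\|Sv\|\le t/2$ for $t:=2^{n+4}\delta\le32\sqrt\Theta$. On the ball $\|h\|\le t$ consider
$$\rho(h):=F(x^\dagger+h)-y-G_ih.$$
This map vanishes at $0$ and has the Lipschitz constant $\lambda:=Lt+e\le C\sqrt\delta$. Since $\nu>0$, we have $2^n\lambda\le\frac1{16}$ for small $\delta$. As in Graves' argument, $h\mapsto Sv-S\rho(h)$ is then a contraction of this ball into itself. Its fixed point satisfies $G_ih=v-P_n\rho(h)$. For $z:=x^\dagger+h\in\mathcal L$ we obtain
$$F(z)-y=v+(\mathrm{Id}-P_n)\rho(h),\qquad\|\rho(h)\|\le\lambda t\le\delta.$$
So (ii) holds with $\Gamma=c_2t^2$, and (9) reads
$$(1-\gamma)D_{i+1}\le(1+\gamma)c_2t^2+5\delta\sum_{k=n+1}^{N+1}\|Q_k\omega\|+2\eta.\tag{17}$$

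For $k>n$, Lemma A.1 gives
$$\|Q_k\omega\|\le\|(\mathrm{Id}-P_{k-1})\omega\|\le C\big(2^{-k\nu}+e^{\min(\nu,1)}\big).$$
Hence $D_{i+1}\le C(\Theta+N\delta e^{\min(\nu,1)})$. If $\nu\le1$, then $N\delta e^\nu\le CN\delta^{1+\nu/2}\le C\Theta$. If $\nu>1$, we use $N\delta\le\sqrt\Theta$ and $e\le C\sqrt{D_i}$. In both cases there is a constant $C_*\ge1$ with
$$D_{i+1}\le C_*\big(\Theta+\sqrt{\Theta D_i}\big).\tag{18}$$
Since $\Theta=o(\delta)$, this implies $D_{i+1}\le K\delta$ for small $\delta$. By induction, (18) holds in every step.

The numbers $u_i:=\max(1,D_i/\Theta)$ satisfy $u_{i+1}\le2C_*\sqrt{u_i}$, and therefore $u_i\le4C_*^2u_0^{2^{-i}}$. For small $\delta$ we have $u_0\le1/\delta\le2^N$. Since $2^M\ge N$, we get $u_M\le8C_*^2$. This is the first estimate in (16), and the second follows from (B5). ■

For linear $F=G$, one solution of (15) is enough and the projections do not depend on the data. In particular, let $J(x)=\|x\|^2$ and $x^\dagger=(G^*G)^\mu v$ with $\|v\|\le1$. Then $\rho=0$ and $\gamma=\eta=0$, we may take $\mathcal U=\mathcal X$, and $\|Q_k\omega\|\le2\cdot2^{-(k-1)\nu}$ for $k>n$. So (17) gives, for all $\delta<1$,
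$$\|x^\delta-x^\dagger\|^2\le\Big(1024+\frac{10}{1-2^{1-2\mu}}\Big)\delta^{\frac{4\mu}{2\mu+1}}.\tag{19}$$

## 5 Optimality and the number of constraints

The exponent in (16) is the classical optimal one for linear equations [4, Section 3.2]. The exponents in (14) cannot be improved either.

**Proposition 5.1** *Let $1<q\le2$, $a_j>0$ and $s_j\ge0$. There are a linear problem satisfying (B3) and (B4) and a constant $c>0$ with the following property. For all $\delta_j\in(0,1)$ there are two solutions $x^\pm$ that are compatible with the same data, satisfy (B1) with $\gamma=c_0=0$ and (13) with $C=1$, and obey*
$$\max_\pm D(x,x^\pm)\ge c\sum_j\delta_j^{\theta_j}\qquad\text{for every }x\in\mathcal X.$$

Proof. Take $\mathcal X=(\ell^q)^l$, $\mathcal Y_j=\ell^2$ and
$$J(x)=\frac1q\sum_{j,k}|x_{j,k}|^q,\qquad F_j(x)=(2^{-a_jk}x_{j,k})_{k\ge1}.$$
Let $P_{j,k}$ keep the first $k$ coordinates, and put $\mathcal Z_j=\{v:(2^{a_jk}v_k)_k\in\ell^q\}$. Then (B3) and (B4) hold with constants independent of the solution.

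With $n_j$ as in the proof of Theorem 3.3, let the only nonzero entries of $x^\pm$ be
$$x^\pm_{j,n_j}=\pm2^{-(a_j+s_j)n_j/(q-1)}.$$
The source element $\omega_j$ has the single entry $\pm2^{-s_jn_j}$, so (13) holds with $C=1$. Also $\|F_j(x^\pm)\|=2^{-(qa_j+s_j)n_j/(q-1)}\le\delta_j$, so $y^\delta=0$ is admissible for both solutions. Finally,
$$D(x,x^+)+D(x,x^-)=2J(x)+2(q-1)J(x^+),$$
and $J(x^+)\ge c\sum_j\delta_j^{\theta_j}$. ■

Problems (12) and (15) use about $\log(1/\delta)$ constraints. We ask whether a better choice of the $B_i$ in (6) could manage with fewer. Let $G$ be a compact linear operator of infinite rank between Hilbert spaces, and consider
$$\|x\|^2\to\min\quad\text{subject to}\quad\|B_i(Gx-y^\delta)\|\le\delta,\quad1\le i\le m.\tag{20}$$
Here the $B_i$ are arbitrary linear operators into Hilbert spaces with $\|B_i\|\le1$. This normalization says that $x^\dagger$ is feasible whenever $\|y^\delta-Gx^\dagger\|\le\delta$. The $B_i$ may depend on $G$ and $\delta$, but not on $y^\delta$. Problem (15) is the case $B_k=Q_k/2$.

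**Theorem 5.1** *Let the singular values of $G$ satisfy $\sigma_{k+1}\ge\kappa\sigma_k$ for some $\kappa\in(0,1)$. Let $\frac12<\mu_1<\mu_2$ and $\Lambda\ge1$. There are $c,\delta_0>0$, depending only on $G,\mu_1,\mu_2,\Lambda$, with the following property. Suppose that $\delta\le\delta_0$ and that the solution of (20) satisfies*
$$\|x^\delta-x^\dagger\|\le\Lambda\delta^{\frac{2\mu}{2\mu+1}}\tag{21}$$
*for all $\mu\in[\mu_1,\mu_2]$, all $x^\dagger=(G^*G)^\mu v$ with $\|v\|\le1$, and all $y^\delta$ with $\|y^\delta-Gx^\dagger\|\le\delta$. Then $m\ge c\log(1/\delta)$.*

Proof. Put $\nu:=2\mu_1-1$, $t_0:=\delta^{-1/(2\mu_2+1)}$ and $t_1:=\delta^{-1/(2\mu_1+1)}$. Define $R$ by $R^\nu=8(4\Lambda)^{2+\nu}$. Then $R\ge4\Lambda$ and $R^\nu\ge2$.

Every interval $[t,t/\kappa]$ with $t\ge1/\sigma_1$ contains the reciprocal of a singular value. For small $\delta$ we can therefore select $n\ge c'\log(1/\delta)$ such reciprocals $b_1,\dots,b_n\in[t_0,t_1/2]$ with $b_{i+1}\ge Rb_i$. Let $e_1,\dots,e_n$ be orthonormal with $G^*Ge_i=b_i^{-2}e_i$, and define
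$$f_i(p):=\langle e_i,p\rangle/b_i.$$
Let $\Pi$ be the metric projection onto the closed, convex, symmetric set
$$H:=\{p\in\mathcal X:\|B_iGp\|\le1,\ 1\le i\le m\}.$$

*Step 1: reformulation of (21).* Let $t\in[t_0,t_1]$ and $\|Gg\|\le1$. Let $u=\sum_{b_i\le t}u_ie_i$ with $\sum_i|u_i|b_i^{1+\nu}\le1$. We claim that $\hat p:=\Pi(t^{2+\nu}u+g)$ satisfies
$$\|\hat p-g\|\le\Lambda t,\qquad\langle u,p-\hat p\rangle\le\frac{\|p-g\|^2}{4t^{2+\nu}}\quad\text{for all }p\in H.\tag{22}$$
Choose $\mu\in[\mu_1,\mu_2]$ with $t^{2\mu+1}=1/\delta$. Put $x^\dagger:=\delta t^{2+\nu}u$ and $y^\delta:=G(x^\dagger+\delta g)$. Then $x^\dagger=(G^*G)^\mu v$ with
$$v=t^{1+\nu}\sum_iu_i(b_i/t)^{2\mu}e_i,$$
and $\|v\|\le1$ because $2\mu\ge1+\nu$. A point $x$ is feasible in (20) exactly when $t^{2+\nu}u+g-x/\delta\in H$. Hence $x^\delta-x^\dagger=\delta(g-\hat p)$. The right-hand side of (21) equals $\Lambda\delta t$, which proves the first inequality. The second follows from the characterization of $\Pi$:
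$$t^{2+\nu}\langle u,p-\hat p\rangle\le\langle\hat p-g,p-\hat p\rangle\le\tfrac14\|p-g\|^2.$$

*Step 2: each $f_i$ is bounded.* Fix $i$ and put
$$\phi(t):=\sup\{f_i(p):p\in H,\ \|p\|\le\Lambda t\}.$$
Clearly $\phi(b_i)\le\Lambda$. For $b_i\le t\le t_1$, (22) with $u=b_i^{-1-\nu}e_i$ and $g=0$ gives
$$\phi(2t)\le\phi(t)+\Lambda^2(b_i/t)^\nu.$$
Summing over $t=b_i,2b_i,4b_i,\dots$ and using the symmetry of $H$, we obtain
$$|f_i(p)|\le K:=\Lambda+\frac{\Lambda^2}{1-2^{-\nu}}\qquad\text{for }p\in H,\ \|p\|\le t_1.\tag{23}$$

*Step 3: each signed sum of the $f_i$ is large.* Fix signs $\epsilon_k=\pm1$ and put $\ell_i:=\sum_{k\le i}\epsilon_kf_k$. We construct $p_i\in H$ with
$$\|p_i\|\le2b_i,\qquad\ell_i(p_i)\ge i/2.$$
Start with $p_1:=\epsilon_1b_1e_1$. Given $p_i$ with $i<n$, apply (22) with
$$t=\frac{b_{i+1}}{4\Lambda},\qquad g=\epsilon_{i+1}b_{i+1}e_{i+1},\qquad u=\frac1{2b_i^\nu}\sum_{k\le i}\frac{\epsilon_k}{b_k}e_k.$$
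This choice is admissible, since $b_i\le t\le t_1$ and $\sum_{k\le i}b_k^\nu\le2b_i^\nu$. Put $p_{i+1}:=\hat p$.

From $\|p_{i+1}-g\|\le b_{i+1}/4$ we get $\|p_{i+1}\|\le2b_{i+1}$ and $\epsilon_{i+1}f_{i+1}(p_{i+1})\ge\frac34$. Since $\|p_i-g\|\le2b_{i+1}$, the second inequality in (22) yields
$$\ell_i(p_i)-\ell_i(p_{i+1})\le\frac{2b_i^\nu b_{i+1}^2}{t^{2+\nu}}\le2(4\Lambda)^{2+\nu}R^{-\nu}=\frac14.$$
Thus $\ell_{i+1}(p_{i+1})\ge(i+1)/2$.

*Step 4: counting.* Consider the Hilbert norm
$$|p|_H^2:=\sum_{i=1}^m\|B_iGp\|^2+t_1^{-2}\|p\|^2$$
and its dual norm $|\cdot|_*$. By (23), $|f_i|_*\le K$. By the parallelogram law, the mean of $|\sum_i\epsilon_if_i|_*^2$ over all signs equals $\sum_i|f_i|_*^2$. So there are signs with $|\ell_n|_*\le K\sqrt n$. The corresponding point $p_n$ satisfies $|p_n|_H^2\le m+1$. Consequently
$$n/2\le\ell_n(p_n)\le K\sqrt{n(m+1)},$$
that is, $m+1\ge n/(4K^2)$. This proves the assertion for small $\delta$. ■

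By (19), the $\lceil\log_2(1/\delta)\rceil+1$ constraints in (15) achieve (21) with a constant $\Lambda$ depending only on $\mu_1$. In the setting of Theorem 5.1, the least number of constraints for order optimality on an interval of smoothness indices above $\frac12$ therefore has the exact order $\log(1/\delta)$.

## 6 An illustrating example

We determine the forward rate curves $x=(x_1,\dots,x_l)$ of $l$ markets from prices of zero-coupon bonds,
$$[F_j(x)](t):=\exp\Big(-\int_0^tx_j(t')\,dt'\Big),\qquad t\in[0,1].$$
The accuracy $\delta_j$ of the prices may differ between the markets. Let $1<q\le2$, $\mathcal D=\mathcal X=L^q(0,1;\mathbb R^l)$ and $\mathcal Y_j=L^2(0,1)$. For a reference curve $x^*\in\mathcal X$ we use
$$J(x):=\frac1q\int_0^1|x(t)-x^*(t)|^q\,dt,$$
with the Euclidean norm under the integral. For $q<2$ this penalty couples the markets. Integration is compact from $L^q(0,1)$ to $C[0,1]$, so (A2)–(A4) hold. Condition (B4) follows from the $(q-1)$-Hölder continuity of $u\mapsto|u|^{q-2}u$.

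Assume that the components of $\xi=J'(x^\dagger)$ are Lipschitz continuous with $\xi_j(1)=0$. Put $\omega_j:=\xi_j'/y_j$ and $H_j(t):=\int_0^t(x_j-x_j^\dagger)$. Then $F_j(x)-y_j=y_j(e^{-H_j}-1)$, and integration by parts gives
$$\langle\xi,x-x^\dagger\rangle-\langle\omega,F(x)-y\rangle=-\sum_j\int_0^1\omega_jy_j\,(e^{-H_j}-1+H_j)\,dt.$$
On $\mathcal L$ the functions $H_j$ are uniformly bounded, so $|e^{-H_j}-1+H_j|\le C(e^{-H_j}-1)^2$. Since $y_j$ is bounded away from zero, (B1) holds with $\gamma=0$. No smallness condition is needed.

For $k\ge1$ let $P_{j,k}$ be the orthogonal projection onto the span of $\sin((i-\frac12)\pi t)$, $1\le i\le2^k$. Let $\mathcal Z_j:=\{v\in H^1(0,1):v(0)=0\}$. The Bernstein inequality holds with $a_j=1$. For small $v_j\in\mathcal Z_j$, the functions
$$z_j:=x_j^\dagger-\big(\log(1+v_j/y_j)\big)'$$
satisfy $F_j(z)=y_j+v_j$ and $\|z_j-x_j^\dagger\|_{L^q}\le C\|v_j\|_{H^1}$. This proves (B3).

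Condition (13) holds, for instance, if $\omega_j\in H^{s_j}(0,1)$ has compact support in $(0,1)$. Theorem 3.3 then gives
$$D(x^\delta,x^\dagger)\le C\sum_{j=1}^l\delta_j^{\,q(1+s_j)/(q+s_j)},$$
whereas (5) gives $C\sum_j\delta_j$ for the original constraints, however smooth the solution is.

## 7 Conclusions

The rate $\mathcal O(\delta)$ of the multi-parameter residual method is a consequence of the choice of constraints. Under (B1) and (B2), with the source element of minimal norm, one scalar constraint found by a Tikhonov step improves it to $o(\delta)$. Under (B1) together with either (B3) and (B4) or (B5), logarithmically many constraints give optimal rates of every order for smooth source elements. In the linear Hilbert space setting of Theorem 5.1, this number of constraints is necessary.

The improvements use (B1) and are not claimed under (4) alone. It remains open whether (B3) can be removed from Theorem 3.3 for redundant data in general Banach spaces.

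## A A perturbation estimate

The case $\nu>1$ of the following lemma rests on a variant of Wedin's $\sin\theta$ theorem [19]. We include the argument.

**Lemma A.1** *Let $G,\tilde G$ be bounded linear operators from $\mathcal X$ to $\mathcal Y$, both Hilbert spaces, and put $e:=\|G-\tilde G\|$. Let $\sigma,\nu>0$, and let $Q$ be the spectral projection of $(\tilde G\tilde G^*)^{1/2}$ for $[0,\sigma]$. Then*
$$\|Q(GG^*)^{\nu/2}\|\le C\big(\sigma^\nu+e^{\min(\nu,1)}\big),$$
*where $C$ depends only on $\nu$ and $\|G\|$.*

Proof. Put $T:=GG^*$. We estimate the adjoint $T^{\nu/2}Q$ and use $\|\tilde G^*Q\|\le\sigma$. For $\nu\le1$, Hölder's inequality for the spectral measure gives
$$\|T^{\nu/2}Qv\|\le\|G^*Qv\|^\nu\|Qv\|^{1-\nu}\le(\sigma+e)^\nu\|v\|.$$

Let $\nu>1$. For $s\ge2\sigma$ let $E_s$ be the spectral projection of $T^{1/2}$ for $(s,\infty)$. We multiply
$$T=\tilde G\tilde G^*+G(G-\tilde G)^*+(G-\tilde G)\tilde G^*$$
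by $T^{-1}E_s$ from the left and by $Q$ from the right. The projection $Q$ commutes with $\tilde G\tilde G^*$, and $\|T^{-1}E_s\|\le s^{-2}$, $\|T^{-1}E_sG\|\le s^{-1}$. Therefore
$$\|E_sQ\|\le\frac{\sigma^2}{s^2}\|E_sQ\|+\frac es+\frac{e\sigma}{s^2},$$
and so $\|E_sQ\|\le e/(s-\sigma)\le2e/s$. Now split the spectrum of $T^{1/2}$ into $[0,2\sigma]$ and the intervals $(s,2s]$, where $s=2^k\sigma<\|G\|$ and $k\ge1$. This gives
$$\|T^{\nu/2}Q\|\le(2\sigma)^\nu+\sum_s(2s)^\nu\,\frac{2e}s\le(2\sigma)^\nu+Ce.\qquad■$$
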